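\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Losses in $GI^X/GI/1/n$ queues]
{Characterization theorems on losses in $GI^X/GI/1/n$ queues:
when the NWUE assumption can be removed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the expected number of losses during a busy period of the
$GI^X/GI/1/n$ queue with partial rejection, with no ageing assumption
on the interarrival times. For a class of light-tailed service times,
and batch sizes with an exponential moment, we prove that this
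expectation is the same positive number for all large $n$ if and only
if arrivals are Poisson and the load is one. When the service time
distribution function is $O(x^\gamma)$ at the origin with $\gamma>2$,
we construct non-Poisson arrivals for which it equals the mean batch
size for every $n$. For gamma service times and light-tailed batches,
the characterization thus holds exactly when the shape parameter is at
most $2$.
\end{abstract}
\maketitle

\section{Introduction}
\noindent A critically loaded $M/GI/1/n$ queue loses on average one
customer per busy period, whatever the value of $n$. This was shown by
Abramov \cite{Abr97}, and other proofs were given by Righter
\cite{Righter} and Wolff \cite{Wolff}. With batch Poisson arrivals the
constant becomes the mean batch size \cite{Abr01,Wolff}. Wolff also
showed that the equality turns into an inequality for NBUE or NWUE
interarrival times. (A positive random variable $\tau$ is NWUE if
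$\E\{\tau-x\mid\tau>x\}\geq\E\tau$ for all $x\geq0$, and NBUE if the
reverse inequality holds.)

We know of two converse results. Pek\"oz, Righter and Xia \cite{PRX}
proved that, among $GI/M/1/n$ queues, only Poisson arrivals give one
expected loss for all $n$. Abramov \cite{Abr12} allowed general service
times, batch arrivals and batch services, but required the interarrival
times to be NWUE. His theorem states that the expected loss then equals
the mean arrival batch for all capacities exactly when arrivals are
Poisson, the load is one, the service batch is a constant $d$, and the
arrival batches are multiples of $d$.

This paper asks whether the NWUE assumption is needed. The answer
depends on the service time distribution. We remove the assumption for
one class of service times and prove that it cannot be removed for
another. Every gamma distribution belongs to one of the two classes.

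The system is as follows. Batches of sizes $X_0,X_1,\ldots$ arrive at
the times $T_0=0$ and $T_i=\tau_1+\cdots+\tau_i$. Customers are served
one at a time in order of arrival, and the successive services last
$\chi_1,\chi_2,\ldots$. The three sequences are independent, and consist
of independent copies of strictly positive random variables $X$, $\tau$
and $\chi$ with finite means, $X$ being integer-valued. We write $A$ and
$B$ for the distributions of $\tau$ and $\chi$, and put $a=\E\tau$,
$b=\E\chi$ and $\beta(s)=\E e^{-s\chi}$. The capacity $n\geq1$ is an
integer and includes the customer in service. Rejection is partial: the
members of a batch for whom there is room are admitted and the others
are lost. For $X=1$ this is the ordinary $GI/GI/1/n$ queue. Let $M_L(n)$
be the number of customers lost in a busy period, including any lost
from the batch that opens it. At least one of $A$ and $B$ will always be
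continuous, so arrivals and departures do not coincide. In the notation
of \cite{Abr12} we are taking $Y=d=1$; Remark \ref{rem} explains why.

We say that $B$ belongs to the class $\mathcal R$ if it has a density
and there are $\delta_0,\kappa>0$ such that $\E e^{\delta_0\chi}<\infty$
and, in the half-plane $\Re s>-\delta_0$,
\begin{equation}\label{classR}
\beta(s)=O(|s|^{-\kappa}),\qquad
\Im\beta(s)<0<\Im\frac{\beta'(s)}{\beta(s)}\quad\text{when }\Im s>0 .
\end{equation}
The inequalities say that, along upward vertical half-lines, $\beta$
stays in the lower half-plane and decreases in modulus. Here are two
families in $\mathcal R$; in both, $\delta_0$ is half the smallest rate.
\begin{itemize}
\item \emph{Finite sums of independent gamma variables with shapes
$\gamma_j$ and rates $\lambda_j$, where $\sum\gamma_j\leq2$.} Here
$\arg\beta(s)=-\sum\gamma_j\arg(\lambda_j+s)$ and
$\beta'/\beta=-\sum\gamma_j/(\lambda_j+s)$.
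\item \emph{Mixtures of exponential distributions with rates
$\lambda_1<\cdots<\lambda_k$.} Here $\beta$ has zeros $-\mu_j$ with
$\lambda_j<\mu_j<\lambda_{j+1}$, and
$\Im(\beta'/\beta)=\Im s\,(\sum|s+\lambda_j|^{-2}-\sum|s+\mu_j|^{-2})$.
\end{itemize}

\begin{thm}\label{thm1}
Assume that $B\in\mathcal R$ and that $\E e^{\varepsilon X}<\infty$ for
some $\varepsilon>0$. For an arbitrary interarrival time distribution
$A$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\E M_L(n)$ is the same positive number for all sufficiently
large $n$;
\item[(ii)] $\E M_L(n)=\E X$ for all $n\geq1$;
\item[(iii)] arrivals are Poisson and $\E X=a/b$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm2}
Assume that $B(x)=O(x^\gamma)$ as $x\downarrow0$ for some $\gamma>2$.
For every distribution of $X$ and every $\eta>0$ there is a
non-exponential distribution $A$, with mean $a=b\E X$, a decreasing
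density, and hazard rate between $(1-\eta)/a$ and $(1+\eta)/a$, such
that $\E M_L(n)=\E X$ for all $n\geq1$.
\end{thm}

Theorem \ref{thm2} covers deterministic and lognormal service times, and
Erlang service times with three or more phases. A sum of independent
gamma variables with total shape $\gamma$ has $B(x)=O(x^\gamma)$, so the
two theorems give a sharp threshold.

\begin{cor}\label{cor}
Let $X$ have an exponential moment, and let $\chi$ be a gamma variable
of shape $\gamma$, or a finite sum of independent gamma variables with
total shape $\gamma$. The property that $\E M_L(n)=\E X$ for all
$n\geq1$ forces the arrivals to be Poisson if and only if $\gamma\leq2$.
\end{cor}

Compared with \cite{Abr12}, Theorem \ref{thm1} has no ageing assumption,
uses only large capacities, and does not prescribe the value of the
constant. In exchange it restricts the batches and $B$, and Theorem
\ref{thm2} shows that a restriction on $B$ is unavoidable. The
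characterization in \cite{PRX} is the implication
(ii)$\Rightarrow$(iii) for $X=1$ and exponential $B$. We do not treat
full rejection of batches, or service times covered by neither theorem.

The arguments in \cite{Abr12,Wolff} rest on comparing the mean idle time
with $a$, which is not possible for general $A$. We use instead an exact
identity for the losses, Lemma \ref{identity}. It is built on the
harmonic function of a killed random walk (see \cite{BD}); for
martingale computations of loss rates in models with bounded workload,
see \cite{AP}. The identity reduces the problem to the completeness of a
perturbed system of powers $\beta^n$. Perturbed systems of powers are
classical under the name of Pincherle bases \cite{Arsove}. For the
unperturbed system and gamma service times, the threshold $2$
corresponds to Fuchs' theorem \cite{Fuchs} on the functions
$e^{-t}t^{a_\nu}$. In our problem the perturbation depends on the
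unknown distribution $A$, and has to be controlled in both directions.

\section{Proof of the main results}
\noindent Put $S_k=\chi_1+\cdots+\chi_k$ and $S_0=0$. Let $N_S$ be the
number of services in the first busy period, and let $N_A$ be the first
$i\geq1$ for which batch $i$ finds the system empty. The letters $C$ and
$c$ denote positive constants that may change from line to line.

\begin{lem}\label{finite}
If $p=\P\{\tau>x_0\}B(x_0/2n)^{2n}>0$ for some $x_0>0$, then
$\P\{N_S>2nk\}\leq(1-p)^k$ for all $k$, and $\E N_A<\infty$.
\end{lem}

\begin{proof}
Consider the start of a service. With conditional probability $p$, the
next $2n$ service times are each at most $x_0/2n$, and the first
interarrival time to begin after this moment exceeds $x_0$. At most one
batch then arrives during these services, so the busy period ends within
$2n$ services. This proves the first claim. The second follows from
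Wald's identity, which gives $\E N_A\,\E\min(\tau,x_0)\leq b\E N_S+x_0$.
\end{proof}

Let $\ell_i$ be the number of customers lost from batch $i$, and let
$R_i$ be the residual service time just after its arrival. Define
measures on $(0,\infty)$ by
\begin{equation}\label{nu}
\nu_{n,j}(\cdot)=\E\sum_{i<N_A}\mathbf 1\{\ell_i>j,\ R_i\in\cdot\},
\qquad \nu_n=\sum_{j\geq0}\nu_{n,j}*B^{*j}.
\end{equation}
The total mass of $\nu_n$ is $\E M_L(n)$. We write
$\widehat\nu_n(s)=\int e^{-sx}\nu_n(\dd x)$.

\begin{lem}\label{identity}
Let $h$ be a measurable function on $[0,\infty)$ with
$|h(v)|\leq C(1+v)$, and put
\[
U(v)=\E h(v+S_X),\qquad u(v)=\E h(v+\chi)-h(v).
\]
Assume that $\E N_A<\infty$, that $u$ is bounded, and that
\begin{equation}\label{harm}
h(v)=\int_{[0,v]}U(v-t)\,\dd A(t),\qquad v\geq0.
\end{equation}
Then
\begin{equation}\label{main}
\int\E u(x+S_{n-1})\,\nu_n(\dd x)=U(0).
\end{equation}
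\end{lem}

\begin{proof}
In this proof we attach an independent service time to every arriving
customer, lost or not. Let $V_i$ be the workload just after arrival $i$,
and let $V_i^*$ be the value it would have if all of batch $i$ were
admitted. We have $\E h(V_0^*)=U(0)$. For $i\geq1$, the event
$\{i<N_A\}$ is $\{i-1<N_A,\ \tau_i\leq V_{i-1}\}$, so \eqref{harm} gives
\[
\E\{h(V_i^*);\,i<N_A\}=\E\{h(V_{i-1});\,i-1<N_A\}.
\]
For $i<N_A$, $V_i$ is at most the work offered during the cycle, which
is integrable by Wald's identity. Hence $\E\{h(V_i);\,i<N_A\}\to0$, and
summation yields
\[
\sum_{i\geq0}\E\{h(V_i^*)-h(V_i);\,i<N_A\}=U(0).
\]
Adding the service times of the lost customers one at a time, we can
replace $h(V_i^*)-h(V_i)$ here by $\sum_{j<\ell_i}u(V_i+S_j')$, where
$(S_j')$ is an independent copy of $(S_j)$. If $\ell_i>0$, the system is
full. Then $V_i$ is $R_i$ plus $n-1$ service times that have not yet
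begun, and these are independent of $R_i$ and of the history of the
queue. This gives \eqref{main}.
\end{proof}

We next recall the standard solution of \eqref{harm}. Suppose that $B$
has a density and $b\E X\geq a$, and consider the random walk with step
$\xi=S_X-\tau$. Its first ascending ladder height $H$ is a proper random
variable. Let $U(\dd y)$ be the renewal measure of the absolute values
of its descending ladder heights, including the unit atom $\Delta_0$ at
zero. By the duality lemma \cite[Section XII.2]{Feller}, $U(\dd y)$ is
the expected number of visits to $-\dd y$ before the walk first becomes
positive. Decomposing at the last step gives
\begin{equation}\label{dual}
U+\P\{-H\in\cdot\}=\Delta_0+U*\P\{-\xi\in\cdot\}.
\end{equation}
Write $U(v)$ for the mass of $(-\infty,v]$. Then $U(0)=1$, and
\eqref{dual} gives $U(v)=\E U(v+\xi)$ for $v\geq0$. Also
$0\leq U(v+y)-U(v)\leq U(y)\leq C(1+y)$ for $y\geq0$. Therefore
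\begin{equation}\label{h}
h(v)=\E U(v-\tau)
\end{equation}
meets the conditions on $h$ in Lemma \ref{identity}, with this $U$.

\begin{lem}\label{converge}
Assume that $B$ has a density, that $\chi$ and $X$ have exponential
moments, that $b\E X\geq a$, and that $\E N_A<\infty$ for every $n$. Put
$r(s)=(1-\E e^{-sH})/(s\E H)$. There are $\delta_1>0$ and $w\in(0,1)$
such that, for $\Re s\geq-\delta_1$ and $n\geq1$,
\begin{equation}\label{conv}
\frac{c}{1+|s|}\leq|r(s)|\leq C,\qquad
|\widehat\nu_n(s)-\E M_L(n)\,r(s)|\leq Cw^n .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{dual}, $H$ has a density, and
$\E e^{\varepsilon H}\leq\E e^{\varepsilon\xi}\int e^{-\varepsilon y}U(\dd y)<\infty$
for small $\varepsilon>0$. The function $r$ is the transform of the law
$\pi_\infty$ with density $\P\{H>x\}/\E H$, and has no zeros in
$\Re s\geq0$. By the Riemann--Lebesgue lemma, $\E e^{-sH}\to0$ as
$|s|\to\infty$, uniformly in $\Re s\geq-\varepsilon$. This proves the
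bounds on $r$ for small $\delta_1$.

Let $\pi_t$ be the law of the overshoot over $t$ of the renewal process
with increments $H$. For increments with a density and an exponential
moment, the total variation distance between $\pi_t$ and $\pi_\infty$ is
at most $Ce^{-ct}$ \cite[Theorem VII.2.10]{Asm}. Decomposition at the
last renewal before $t$ shows that $\int e^{\varepsilon x}\pi_t(\dd x)$
is bounded in $t$. By the Cauchy--Schwarz inequality,
$\int e^{\varepsilon x/2}|\pi_t-\pi_\infty|(\dd x)\leq Ce^{-ct/2}$.
Put $\psi(x)=e^{-sx}-r(s)$, and let $O(x)$ be the first positive value
of the random walk started at $x$, so that $O(x)=x$ for $x>0$. For small
$\delta_1$ we obtain
\begin{equation}\label{over}
|\E\psi(O(x))|\leq Ce^{\delta_1x},\qquad x\in\mathbb R,\quad
\Re s\geq-\delta_1 .
\end{equation}

Let $K_i=X_0+\cdots+X_i$. For $m\geq1$ let $i_m=\min\{i:K_i>m\}$ and
\[
Z_i^m=S_{K_i-m}-T_i,\qquad i\geq i_m .
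\]
This is a random walk with step $\xi$, and its steps are independent of
its initial value. Since $K_{i_m}-m\leq X_{i_m}$, for $\varepsilon'>0$
we have
\[
\E\exp(\delta_1Z^m_{i_m})\leq e^{-\varepsilon'm}\,
\E\bigl(e^{\varepsilon'X}\beta(-\delta_1)^X\bigr)
\sum_{i\geq0}\bigl(\E e^{\varepsilon'X}\,\E e^{-\delta_1\tau}\bigr)^i .
\]
The right side is finite if first $\delta_1$ and then $\varepsilon'$ are
chosen small. Put $w=e^{-\varepsilon'}$. Let $O_m(y)$ be the first
positive value of $Z^m-y$, and let $O_m=O_m(0)$. By \eqref{over},
\begin{equation}\label{Om}
|\E\psi(O_m(y))|\leq Cw^m,\qquad y\geq0.
\end{equation}

We now express $\nu_n$ through the $O_m$. Put
$q_i=K_i-\#\{k\geq1:S_k\leq T_i\}$. Then $q_i>m$ if and only if
$i\geq i_m$ and $Z_i^m>0$. For $i<N_A$, the number lost from batches
$0,\ldots,i$ is $\max_{j\leq i}(q_j-n)^+$. Hence the levels $m\geq n$
first exceeded by $q$ at step $i$ are $m=q_i-1-j$ with $0\leq j<\ell_i$.
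For such a level, $O_m$ is $R_i$ plus the next $j$ service times.
Comparing with \eqref{nu}, we get
\begin{equation}\label{levels}
\nu_n(\cdot)=\sum_{m\geq n}\P\{O_m\in\cdot,\ M_L(n)>m-n\}.
\end{equation}

Suppose that $M_L(n)=l\leq m-n$. Then $Z^m$ is not positive before step
$N_A$, and $K_{N_A-1}=N_S+l$. The batch sizes, interarrival times and
service times not used in the first cycle form a copy of the original
sequences, independent of that cycle. Mark the objects built from this
copy by a tilde, and let $I=T_{N_A}-S_{N_S}$ be the idle time. If
$\widetilde K_i\leq m-l$, then $Z^m_{N_A+i}$ is negative or undefined.
Otherwise $Z^m_{N_A+i}=\widetilde Z_i^{m-l}-I$. Thus
$O_m=\widetilde O_{m-l}(I)$, and \eqref{Om} gives
\[
|\E\{\psi(O_m);\,M_L(n)=l\}|\leq Cw^{m-l}\P\{M_L(n)=l\}.
\]
Subtracting these terms from $\E\psi(O_m)$ and summing over $m$, we find
\[
\sum_{m\geq n}|\E\{\psi(O_m);\,M_L(n)>m-n\}|\leq\frac{2Cw^n}{1-w}.
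\]
For $s=-\delta_1$, this and \eqref{levels} show that
$\widehat\nu_n(-\delta_1)<\infty$. For general $s$ they then give the
last bound in \eqref{conv}.
\end{proof}

The next two lemmas use the definition of $\mathcal R$.

\begin{lem}\label{geometry}
Let $B\in\mathcal R$ and $0<3\delta<\delta_0$.
\begin{enumerate}
\item[(a)] The function $\beta$ is injective in $\Re s>-\delta_0$.
\item[(b)] For $\Re s\geq-2\delta$ and $y\geq0$ we have
$|\beta(s)+y|\geq c(1+|s|)^{-4}$. In particular, $B(x)>0$ for all $x>0$.
\item[(c)] For $0<\varepsilon<\beta(-2\delta)$, the set
$D_\varepsilon=\{\Re s>-2\delta,\ |\beta(s)|>\varepsilon\}$ is a bounded
domain. Its boundary consists of a vertical segment and an arc
$\Gamma_\varepsilon$ on which $|\beta|=\varepsilon$, and
$\int_{\Gamma_\varepsilon}|\beta'(s)||\dd s|\leq2\pi\varepsilon$.
\item[(d)] The set $\Omega=\beta(\{\Re s\geq-\delta\})\cup\{0\}$ is
compact, and $\{|\zeta|>\varrho\}\setminus\Omega$ is connected for every
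$\varrho\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{classR} and symmetry, $\beta$ omits $(-\infty,0]$. The
derivative of $\log\beta$ has positive imaginary part in the quadrant
$\Re s>-\delta_0$, $\Im s>0$. Integration along segments shows that
$\beta$ is injective there. It maps this quadrant into the lower
half-plane and the conjugate quadrant into the upper one, and it is real
and strictly decreasing on the real axis. This proves (a).

The function $\Re\sqrt\beta$ is positive and harmonic in
$\Re s>-\delta_0$. By Harnack's inequality it is at least
$c(1+|s|)^{-2}$ for $\Re s\geq-2\delta$. Since
$|\beta+y|=|\sqrt\beta+\ii\sqrt y|\,|\sqrt\beta-\ii\sqrt y|
\geq(\Re\sqrt\beta)^2$, the bound in (b) follows. If $B(x)$ vanished for
some $x>0$, then $\beta$ would decay exponentially on the real axis,
contrary to this bound.

By \eqref{classR}, $|\beta(\sigma+\ii\omega)|$ decreases strictly from
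$\beta(\sigma)$ to $0$ as $|\omega|$ grows. So the level set
$|\beta|=\varepsilon$ in $\Re s\geq-2\delta$ is an arc
$\{\sigma\pm\ii\omega_\varepsilon(\sigma):
-2\delta\leq\sigma\leq\sigma_\varepsilon\}$, where
$\beta(\sigma_\varepsilon)=\varepsilon$. With (a), this proves (c). The
part of a level set in $\Re s\geq-\delta$ is likewise connected or
empty. Hence $\Omega$ meets each circle $|\zeta|=\varepsilon$ in a
connected or empty set that omits $-\varepsilon$. Every point outside
$\Omega$ can therefore be joined to the negative axis along such a
circle without meeting $\Omega$. Compactness holds because $\beta$
vanishes at infinity. This proves (d).
\end{proof}

\begin{lem}\label{complete}
Let $B\in\mathcal R$, $\delta_1>0$ and $0<w<1$. Let $r$ be analytic in
$\Re s>-\delta_1$, with $c/(1+|s|)\leq|r(s)|\leq C$. Let $\nu_n$ be
finite measures on $[0,\infty)$ whose transforms converge in that
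half-plane and satisfy $|\widehat\nu_n-r|\leq Cw^n$ there for all large
$n$. If $\varphi$ is bounded and measurable and
\begin{equation}\label{orth}
\int\E\varphi(x+S_{n-1})\,\nu_n(\dd x)=0\quad\text{for all large }n,
\end{equation}
then $\varphi=0$ almost everywhere on $[0,\infty)$.
\end{lem}

\begin{proof}
Fix $\delta$ with $0<3\delta<\min(\delta_0,\delta_1)$, and let $L_j$ be
the line $\Re s=-j\delta$, oriented upwards. The function
$F(s)=\int_0^\infty e^{sx}\varphi(x)\dd x$ is bounded on $L_1$. By
Fourier inversion,
\begin{equation}\label{parseval}
\int\varphi\,\dd\mu=\frac1{2\pi\ii}\int_{L_1}F(s)\widehat\mu(s)\,\dd s
\end{equation}
for every measure $\mu$ whose transform converges absolutely and is
integrable on $L_1$. Choose $N$ so large that the hypotheses hold for
$n>N$ and $(1+|s|)^6|\beta(s)|^N$ is bounded in $\Re s\geq-2\delta$. Put
\[
\Psi=Fr\beta^N,\qquad m_k=\int_{L_1}\Psi\beta^k\,\dd s,\qquad
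d_k=1-\widehat\nu_{N+k+1}/r .
\]
Then $|d_k(s)|\leq Cw^k(1+|s|)$, and \eqref{orth} becomes
\begin{equation}\label{mk}
m_k=\int_{L_1}\Psi\beta^kd_k\,\dd s,\qquad k\geq0.
\end{equation}

Let $\varrho=\limsup|m_k|^{1/k}$, so that $\varrho\leq\beta(-\delta)$.
The function
\[
\Phi(\zeta)=\int_{L_1}\frac{\Psi(s)}{\zeta-\beta(s)}\,\dd s
\]
is analytic outside $\Omega$, and equals $\sum m_k\zeta^{-k-1}$ for
large $|\zeta|$. By Lemma \ref{geometry}(d), it equals this series
throughout $\{|\zeta|>\varrho\}\setminus\Omega$.

For $t\in L_2$ and $s\in L_1$, Koebe's quarter theorem in the disc of
radius $\delta$ about $t$ gives
$|\beta(t)-\beta(s)|\geq\delta|\beta'(t)|/4$. Hence
$\Phi(\beta(t))\beta'(t)$ is bounded on $L_2$. Let $g$ be analytic in
$\Re s>-3\delta$ and $O(|s|^{-2})$ in $\Re s\geq-2\delta$. Apply the
residue theorem to $g(t)\beta'(t)/(\beta(t)-\beta(s))$ in
$D_\varepsilon$, and let $\varepsilon\to0$. By Lemma
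\ref{geometry}(a) and (c), its integral over $L_2$ is $-2\pi\ii g(s)$
for $s\in L_1$. Fubini's theorem now gives
\begin{equation}\label{repro}
\int_{L_1}\Psi g\,\dd s
=-\frac1{2\pi\ii}\int_{L_2}g(t)\Phi(\beta(t))\beta'(t)\,\dd t .
\end{equation}

Take $g=\beta^kd_k$ with $k\geq N$, so that
$|g(t)|\leq Cw^k|\beta(t)|^{k-N}(1+|t|)^{-5}$. Let
$\varrho<\varepsilon<\beta(-2\delta)$. On the segment of $L_2$ where
$|\beta|\geq\varepsilon$, replace $\Phi$ by its series, and then deform
this segment to $\Gamma_\varepsilon$. With $M(y)=\sum|m_k|y^k$, formulas
\eqref{mk} and \eqref{repro} yield
\begin{equation}\label{boot}
|m_k|\leq Cw^k\varepsilon^{k-N}\bigl(1+M(1/\varepsilon)\bigr),
\qquad k\geq N,
\end{equation}
where $C$ depends on neither $k$ nor $\varepsilon$. Thus
$\varrho\leq w\varepsilon$. Letting $\varepsilon\downarrow\varrho$ shows
that $\varrho=0$.

We may therefore use \eqref{boot} with $\varepsilon=1/y$ for any
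$y\geq1$. With $q=w^{-1/2}$, summation gives $M(qy)\leq Cy^N(1+M(y))$.
By iteration, $\log(1+M(y))=O(\log^2y)$ as $y\to\infty$. So
$\sum m_ky^{k+1}$ is an entire function of order zero. For $y<0$ it
equals $\Phi(1/y)$, which is bounded by Lemma \ref{geometry}(b) and the
choice of $N$. By the Phragm\'en--Lindel\"of principle, an entire
function of order less than $1/2$ that is bounded on a half-line is
constant. Hence all $m_k$ vanish, and $\Phi=0$ outside $\Omega$.

Finally take $g=(s+p)^{-4N-3}/(r\beta^N)$ with $p>3\delta$, which is
admissible in \eqref{repro} by Lemma \ref{geometry}(b). By
\eqref{parseval}, $\int_0^\infty\varphi(x)x^{4N+2}e^{-px}\dd x=0$ for
all $p>3\delta$. So $\varphi=0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemmas \ref{geometry}(b) and \ref{finite}, $\E N_A<\infty$ for every
$n$. The implication (iii)$\Rightarrow$(ii) is known
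\cite{Abr01,Wolff}, and is also the case $h(v)=v/a$ of Lemma
\ref{identity}. Clearly (ii) implies (i).

Assume that $\E M_L(n)=c_0>0$ for all large $n$. Suppose first that
$b\E X<a$. The number $Z$ of customers in a busy period of the system
with infinite capacity then has finite mean. Giving each customer the
same service time in both systems, we have
$M_L(n)\leq Z\mathbf 1\{Z>n\}$. So $\E M_L(n)\to0$, a contradiction.

Hence $b\E X\geq a$. Take $h$ from \eqref{h}. By Lemma \ref{identity},
$\varphi=u-1/c_0$ satisfies \eqref{orth}. By Lemma \ref{converge}, Lemma
\ref{complete} applies with $c_0r$ in place of $r$. Thus $u=1/c_0$
almost everywhere, and everywhere by right continuity. It follows that
$\E h(v+S_k)=h(v)+k/c_0$. Since $h(0)=0$,
\[
h(v)=\E\{h(v+S_k)-h(S_k)\},\qquad k\geq1.
\]
By Blackwell's renewal theorem, $U(x+v)-U(x)\to\lambda v$ as
$x\to\infty$, for some $\lambda\geq0$. (Here $\lambda=0$ if the ladder
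height is defective or has infinite mean.) Letting $k\to\infty$, we get
$h(v)=\lambda v$ by bounded convergence. Therefore
$U(v)=\lambda(v+b\E X)$, and $U(0)=1$ gives $\lambda b\E X=1$. Taking
Laplace transforms in \eqref{harm}, we find
$\E e^{-p\tau}=\lambda/(\lambda+p)$. So arrivals are Poisson and
$a=1/\lambda=b\E X$.
\end{proof}

We turn to Theorem \ref{thm2}. From now on $B(x)=O(x^\gamma)$ with
$\gamma>2$, so that $\beta(s)\leq Cs^{-\gamma}$ for real $s>0$. We
choose the unit of time so that $b\E X=1$. For $0<\eta\leq1/2$, let
$\mathcal A_\eta$ be the set of distributions with a positive,
continuously differentiable density $f$ on $[0,\infty)$ such that
$|f'/f+1|\leq\eta$. Such a density is decreasing, and its hazard rate
lies in $[1-\eta,1+\eta]$. For fixed $n$, Lemma \ref{finite} applies
with $p$ bounded below uniformly over $\mathcal A_\eta$.

\begin{lem}\label{sector}
For every $\alpha<\pi/2$ and $\varepsilon>0$ there are $\eta>0$ and
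$\rho_0$ such that
\[
\left|\frac{s\,\widehat\nu_n(s)}{t\,\widehat\nu_n(t)}-1\right|
\leq\varepsilon
\]
for all $n\geq1$, all $A\in\mathcal A_\eta$, and all $s,t$ in
$\{z:|\arg z|\leq\alpha,\ |z|\geq\rho_0\}$.
\end{lem}

\begin{proof}
For an integer $j\leq n$, let $g_j(x)$ be the expected number of
services in the busy period that last longer than $x$ and have at least
$j$ customers present $x$ time units before they end (just before they
end, if $x=0$). We claim that
\begin{equation}\label{gj}
(1-C\sqrt x)\,g_j(0)\leq g_j(x)\leq g_j(0),
\end{equation}
with $C$ depending only on $B$. The upper bound is clear, and it is
enough to prove the lower bound for small $x$.

Say that a service has index $i\geq0$ if $i$ is the least number of
forthcoming batches that, added to the customers present at its start,
make up at least $j$ customers. Let $a_i$ be the expected number of
services of index $i$. Condition on the history up to the start of such
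a service and on all batch sizes. Let $F_i(t)$ be the conditional
probability that $i$ further batches arrive within time $t$. If the
service has length $t>x$, it is counted in $g_j(x)$ with probability
$F_i(t-x)$, and in $g_j(0)$ with probability $F_i(t)$. The time to the
next arrival and the later interarrival times have decreasing densities
bounded by $2$. Hence, by scaling,
\[
F_i(t-x)\geq(1-x/t)^iF_i(t),\qquad F_i(t)\leq(2t)^i/i!.
\]
For $i\geq1$ use the first inequality when $t\geq i\sqrt x$, and the
second when $t<i\sqrt x$. For $i=0$ the service is counted in $g_j(x)$
unless $t\leq x$. This gives
\begin{equation}\label{gj2}
g_j(0)-g_j(x)\leq\bigl(B(x)+\sqrt x\bigr)g_j(0)
+\sum_{i\geq1}a_i(2e\sqrt x)^i .
\end{equation}

Since the hazard rate is at least $1/2$, each service sees two or more
arrivals with conditional probability at least some $p_0>0$ depending
only on $B$. If this happens in consecutive services, the busy period
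continues and nobody is lost until level $j$ is reached. Starting from a
service of index $i$, that takes at most $i$ services, because $2i$
batches arrive while $i-1$ customers leave. So, with conditional
probability at least $p_0^i$, a service of index $i$ or one of its $i-1$
successors is counted in $g_j(0)$. Therefore $a_ip_0^i\leq ig_j(0)$, and
\eqref{gj2} proves \eqref{gj}.

Put $G(x)=\sum_k\P\{X=k\}g_{n-k+1}(x)$. Then $G$ also satisfies
\eqref{gj}, $0<G(0)<\infty$, and $G(0)\geq\P\{X\geq n\}$. A batch of
size $k$ suffers a loss exactly when it finds at least $n-k+1$
customers. Regard each service time as known when that service begins.
The stochastic intensity of arrivals is still the hazard rate of $A$ at
the time elapsed since the last arrival. Separating the initial batch,
we obtain
\[
\nu_{n,0}(\dd x)=\P\{X>n\}B(\dd x)+\vartheta(x)G(x)\,\dd x,
\qquad|\vartheta(x)-1|\leq\eta .
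\]
With $\sigma=\Re s$ and $|\arg s|\leq\alpha$, it follows that
\[
\left|\frac{s\,\widehat\nu_{n,0}(s)}{G(0)}-1\right|
\leq|s|\beta(\sigma)+|s|\int_0^\infty e^{-\sigma x}(\eta+C\sqrt x)\,\dd x
\leq\frac{\eta}{\cos\alpha}+o(1)
\]
as $|s|\to\infty$, uniformly in $n$ and $A$. Since
$\nu_{n,j}\leq\nu_{n,0}$, we also have
\[
|s|\,|\widehat\nu_n(s)-\widehat\nu_{n,0}(s)|
\leq|s|\,\widehat\nu_{n,0}(\sigma)\frac{\beta(\sigma)}{1-\beta(\sigma)}
=o(1)\,G(0).
\]
So $s\widehat\nu_n(s)/G(0)$ is uniformly close to $1$ when $\eta$ is
small and $|s|$ is large.
\end{proof}

The full strength of the condition $\gamma>2$ is used only in the next
lemma. Its proof is an application of the length--area method
\cite{Ahlfors}.

\begin{lem}\label{arc}
Let $\pi/\gamma<\alpha<\pi/2$ and $K=\{e^\zeta:|\zeta|\leq\alpha\}$.
There are arbitrarily large $\rho$ for which some smooth injective map
$s:[-\pi,\pi]\to\rho K$ satisfies
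\[
s(0)=\rho,\qquad s(-\theta)=\overline{s(\theta)},\qquad
\beta(s(\theta))=\beta(\rho)e^{-\ii\theta}.
\]
\end{lem}

\begin{proof}
Put $W(\zeta)=\beta(e^\zeta)$ for $|\Im\zeta|<\pi/2$. For real $x$, the
function $t(x)=-\log W(x)$ is strictly increasing, and
$t(x)\geq\gamma x-C$. For all but countably many $x$, the level set
$|W|=W(x)$ contains no critical point of $W$. For such $x$, follow the
level curve upwards from $x$ for Euclidean length $\alpha$, and call the
resulting path $J_x$. Along it $W=W(x)e^{-\ii\theta}$, where $\theta$
increases strictly from $0$. While $0<\theta\leq\pi$, the path is simple
and stays above the real axis, because $W>0$ on that axis. If $\theta$
reaches $\pi$, then this part of the path and its mirror image give the
required map, with $\rho=e^x$.

Suppose instead that $\theta<\pi$ on $J_x$ for all such $x\geq x_1$. The
Cauchy--Schwarz inequality gives
\[
\alpha^2\leq\int_{J_x}|W'/W|\,|\dd\zeta|\int_{J_x}|W/W'|\,|\dd\zeta|
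\leq\pi\int_{J_x}|W/W'|\,|\dd\zeta| .
\]
For $x_1\leq x\leq x_2$, the paths lie in the rectangle
$[x_1-\alpha,x_2+\alpha]\times[0,\alpha]$. Integrate with respect to
$t(x)$, and use the coarea formula with $|\nabla\log|W||=|W'/W|$. The
result is
\[
\alpha^2\bigl(t(x_2)-t(x_1)\bigr)\leq\pi\alpha(x_2-x_1+2\alpha).
\]
Letting $x_2\to\infty$ gives $\alpha\gamma\leq\pi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We prescribe $h$, solve \eqref{harm} for $A$, and meet the conditions
for all $n$ at once by a fixed point argument.

\emph{Step 1: parameters.} Take $K$ from Lemma \ref{arc}. Choose a
closed disc $D=\{|z-z_0|\leq R\}$ in the open right half-plane and $q<1$
such that $K\subset\{|z-z_0|\leq qR\}$. Apply Lemma \ref{sector} with
$\varepsilon=(1-q)/4$ and a sector containing $D$. We may decrease the
resulting $\eta$ so that it does not exceed the one in the theorem.
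Choose $\rho$ as in Lemma \ref{arc}, so large that $|s|\geq\rho_0$ and
$\Re s\geq3$ on $\rho D$. Let $s_*$ be a real number to the right of
$\rho D$ with $\beta(s_*)\leq\beta(\rho)/2$; it will be taken large. For
$A\in\mathcal A_\eta$, the functions
\[
\varepsilon_n(s)=\frac{s\,\widehat\nu_n(s)}{\rho\,\widehat\nu_n(\rho)}-1
\]
satisfy $|\varepsilon_n|\leq\varepsilon$ on $\rho D\cup\{s_*\}$.

Let $\mathcal B$ be the closed unit ball of the space $\ell^2$ of real
sequences $x=(x_k)_{k\geq0}$. For $x\in\mathcal B$ put
$y_x(\theta)=e^{-\ii\theta}+\sum_{k\geq0}x_ke^{\ii k\theta}$, and define
a complex measure $\mu_x$ by
\[
\int g\,\dd\mu_x=\frac1{2\pi}\int_{-\pi}^{\pi}
g(s(\theta))\,s(\theta)\,y_x(\theta)\,\dd\theta-c_xg(s_*).
\]
With $P(z)=\E z^X$, the number $c_x$ is determined by
\begin{equation}\label{cx}
\int\frac{1-P(\beta(s))}{1-\beta(s)}\,\mu_x(\dd s)=0 .
\end{equation}
The integrand in \eqref{cx} is at most $\E X$ in modulus, and is at
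least $1$ at $s_*$. So $|c_x|\leq C_1$, with $C_1$ independent of $x$
and $s_*$. Since $y_x(-\theta)=\overline{y_x(\theta)}$, the number $c_x$
is real, as is $\int g\,\dd\mu_x$ whenever
$g(\bar s)=\overline{g(s)}$. Also $\mu_x\neq0$, because $y_x\neq0$.

\emph{Step 2: the interarrival time distribution.} For a small
$\lambda>0$, chosen after $s_*$, put
\begin{align*}
h(v)&=v+\lambda\int\frac{e^{-sv}-1}{1-\beta(s)}\,\mu_x(\dd s).\\
\intertext{The functions $U$ and $u$ of Lemma \ref{identity} are}
U(v)&=v+1+\lambda\int\frac{e^{-sv}P(\beta(s))-1}{1-\beta(s)}\,\mu_x(\dd s),\\
u(v)&=b-\lambda\int e^{-sv}\mu_x(\dd s).
\end{align*}
We have $h(0)=0$, and $U(0)=1$ by \eqref{cx}. Fix $\lambda$ so small
that, for all $x\in\mathcal B$,
\[
|h'(0)-1|,\ |U'(0)-1|\leq\eta/4,\qquad
|h''(v)|,\ |U''(v)|\leq\eta e^{-3v}/4 .
\]
Let $f$ be the solution of the Volterra equation $f+f*U'=h'$. Then
$f*U=h$, $f(0)=h'(0)\geq1/2$, and
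\[
f'+U'(0)f+f*U''=h''.
\]
Suppose that $f>0$ and $f'/f\geq-2$ on $[0,v)$. Then
$f(t)\leq f(v)e^{2(v-t)}$ for $t\leq v$. Consequently
$|(f*U'')(v)|\leq\eta f(v)/4$ and $|h''(v)|\leq\eta f(v)/2$, so that
$|f'(v)/f(v)+1|\leq\eta$. By continuity, $f$ is positive and satisfies
this bound on all of $[0,\infty)$. Letting $v\to\infty$ in the Volterra
equation gives $\int f=1$. Thus $f$ is the density of a distribution
$A_x\in\mathcal A_\eta$ that satisfies \eqref{harm}. As $v\to\infty$,
the difference $U-f*U$ tends to the mean of $A_x$ by dominated
convergence, while the explicit formulas give $U-h\to1$. So $A_x$ has
mean $1=b\E X$.

The distribution $A_x$ is not exponential. Otherwise \eqref{harm} would
give $h'+h=U$, that is,
\[
\int e^{-sv}\,\frac{1-s-P(\beta(s))}{1-\beta(s)}\,\mu_x(\dd s)=0,
\qquad v\geq0 .
\]
The fraction has no zeros in $\Re s\geq3$. Differentiating at $v=0$, we
would obtain a nonzero measure on $s([-\pi,\pi])\cup\{s_*\}$ that
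annihilates all polynomials. This compact set has empty interior and
connected complement, so by Mergelyan's theorem polynomials are dense in
the continuous functions on it. This is a contradiction.

\emph{Step 3: the equations.} For $A=A_x$, Lemma \ref{identity} reads
\[
b\,\E M_L(n)-1=\lambda\int\widehat\nu_n(s)\beta(s)^{n-1}\mu_x(\dd s).
\]
Put $n=k+1$ and divide the integral by
$\rho\,\widehat\nu_n(\rho)\beta(\rho)^k$. We find that
$\E M_L(k+1)=1/b=\E X$ if and only if $x_k=\Theta_k(x)$, where
\begin{equation}\label{Theta}
\begin{split}
\Theta_k(x)={}&-\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\ii k\theta}
\varepsilon_{k+1}(s(\theta))\,y_x(\theta)\,\dd\theta\\
&+\frac{c_x}{s_*}\left(\frac{\beta(s_*)}{\beta(\rho)}\right)^k
\bigl(1+\varepsilon_{k+1}(s_*)\bigr).
\end{split}
\end{equation}
Here $\varepsilon_{k+1}$ is computed for $A_x$, and $\Theta_k(x)$ is
real. It remains to find a fixed point of $\Theta=(\Theta_k)_{k\geq0}$
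in $\mathcal B$.

\emph{Step 4: $\Theta$ maps $\mathcal B$ into itself.} We use the
expansion device of Duffin and Eachus \cite{DE}. Put
$\omega(\theta)=(s(\theta)/\rho-z_0)/R$, so that $|\omega|\leq q$. By
Cauchy's estimates,
$\varepsilon_n(s(\theta))=\sum_{j\geq0}e_{n,j}\,\omega(\theta)^j$ with
$|e_{n,j}|\leq\varepsilon$. Apply Bessel's inequality to each function
$\omega^jy_x$. The sequence of first terms in \eqref{Theta} then has
$\ell^2$ norm at most $\sqrt2\,\varepsilon\sum_jq^j=\sqrt2/4$. The
sequence of second terms has norm at most $2C_1/s_*$. Taking
$s_*\geq4C_1$ gives $\Theta(\mathcal B)\subset\mathcal B$.

\emph{Step 5: continuity.} In the weak topology, $\mathcal B$ is compact
and metrizable, and convergence is coordinatewise. Let $x^{(j)}\to x$
weakly. Then $y_{x^{(j)}}\to y_x$ weakly in $L^2$, and
$c_{x^{(j)}}\to c_x$. The corresponding functions $h'$ and $U'$ converge
pointwise, and hence locally uniformly, as their derivatives are
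uniformly bounded. By Gronwall's inequality the densities $f$ converge
pointwise, and by Scheff\'e's lemma they converge in $L^1$.

Fix $n$. Given the past, the number of customers arriving during a
service is stochastically dominated by one integrable random variable
for all $A\in\mathcal A_\eta$. With the uniform geometric bound on $N_S$
in Lemma \ref{finite}, this shows that $N_A$ and $M_L(n)$ are uniformly
integrable over $\mathcal A_\eta$. The first cycles for $A_{x^{(j)}}$
and $A_x$ can therefore be coupled to coincide with probability tending
to one, and the measures $\nu_n$ converge in total variation. So the
functions $\varepsilon_n$ converge uniformly on $\rho D\cup\{s_*\}$, and
$\Theta_k(x^{(j)})\to\Theta_k(x)$ for every $k$.

Thus $\Theta$ is a weakly continuous map of the convex, weakly compact
set $\mathcal B$ into itself. By the Schauder--Tychonoff theorem it has
a fixed point $x$, and $A_x$ has all the required properties.
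\end{proof}

\begin{rem}\label{rem}
Without an ageing assumption, one cannot in general deduce that the
service batch is constant, even for exponential service times. Consider
the version of batch service in which a completion removes $\min(Y,Q)$
of the $Q$ customers then present. Let single customers arrive at the
integer times, let the service rate be $\log2$, and let
$\P\{Y=k\}=2^{-k}/(k\log2)$ for $k\geq1$. The number of potential
departures between two arrivals has generating function
\[
\exp\{(\E z^Y-1)\log2\}=\frac1{2-z},
\]
exactly as in the $M/M/1/n$ queue with $a=b$. The queue lengths at
arrival epochs form the same Markov chain in the two systems. Hence
$\E M_L(n)=1$ for all $n\geq1$, although the arrivals are deterministic
and $Y$ is not constant.
\end{rem}

\end{document}
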